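# Quasi-polynomial-time algorithms for the Lee–Yang zeros of the Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomised algorithm that locates all the Lee–Yang zeros of an arbitrary ferromagnetic Ising system on $n$ sites, each to within $\epsilon$, in time quasi-polynomial in $n/\epsilon$. It rests on a second algorithm, which approximates the partition function within relative error $\epsilon$ in complex external fields of real part at least $\eta>0$. The running time of that algorithm is quasi-polynomial in $n$, $1/\epsilon$ and $1/\eta$. The best earlier bounds known to us are exponential in $1/\eta$. Nothing is assumed about the graph or the temperature.

The partition function is first expressed through branched continued fractions of exponential size. These are evaluated by Newton's method, each iterate being computed on demand by random walks. A martingale argument shows that the basin of convergence has constant hyperbolic radius, however deep the fraction, so that logarithmically many iterations are enough.

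On a quantum computer both problems can be solved in polynomial time. We do not settle whether polynomial time is possible classically.

**Keywords:** Ising model, Lee–Yang zeros, partition function, sign problem, monomer-dimer systems, approximation algorithms, Newton's method, quantum algorithms.

## 1 Summary

An Ising system consists of $n$ sites, a set $E$ of $m$ interacting pairs with strengths $J_{ij}$, and external fields $h_i$. We absorb the inverse temperature into these parameters, so the partition function is

$$Z=\sum_{\sigma\in\{-1,+1\}^n}\exp\Big(\sum_{\{i,j\}\in E}J_{ij}\sigma_i\sigma_j+\sum_i h_i\sigma_i\Big).$$

All systems in this paper are *ferromagnetic*: $J_{ij}>0$ for $\{i,j\}\in E$.

Jerrum and Sinclair [14] showed how to approximate $Z$ in polynomial time when the field is real and uniform. They treat $Z$ as a polynomial in a field variable, and move in small steps from a field where its value is known to the field of interest. They remark that the significant coefficients of the polynomial can be estimated too.

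The theory of phase transitions, however, is concerned with its *roots*. Lee and Yang [17] proved that $Z\neq0$ whenever every $h_i$ has positive real part. In a uniform field $h$ the zeros therefore lie on the imaginary axis, at the points $\mathrm i\alpha_j/2$ modulo $\mathrm i\pi$, for certain angles $\alpha_1,\dots,\alpha_n$. These angles determine every derivative of $\ln Z$ with respect to the field. A singularity at a real field can develop only if they accumulate at zero as the system grows.

Finding the zeros is difficult because of cancellation. Roots can be exponentially sensitive to coefficients, so estimates of the coefficients are of little use. Reweighting samples drawn at a real field also fails, since $|Z(h)|$ is typically exponentially smaller than $Z(\operatorname{Re}h)$. This is the *sign problem*.

The main rigorous tool for complex fields is the interpolation method of Barvinok [3] and Patel and Regts [20]. Liu, Sinclair and Srivastava [19] applied it to the Ising model; see [18] for non-uniform fields. At distance $\eta$ from the imaginary axis, the method uses at least about $\eta^{-1}\log(n/\epsilon)$ exact Taylor coefficients, at a cost exponential in their number. For fixed $\eta$ and bounded degree this is polynomial. But the mean spacing of the zeros is of order $1/n$, and at $\eta=1/n$ the method is no better than exhaustive summation. Anari, Oveis Gharan, Saberi and Srivastava [2] have shown how little a few coefficients reveal even about an extreme root. On the axis itself, Buys, Galanis, Patel and Regts [6] proved that approximating $|Z|$ is #P-hard for a dense set of fields at low temperature.

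We show that one can come within any inverse-polynomial distance of the axis at quasi-polynomial cost. If $\operatorname{Re}h_i\ge\eta$ for all $i$, then $Z$ can be approximated within relative error $\epsilon$ in randomised time

$$N^{O(\log(1/\eta)+\log\log N)},\qquad N=16+n/(\eta\epsilon).$$

It follows that all $n$ zeros can be located to within $\epsilon$ in time quasi-polynomial in $n/\epsilon$. From the zeros we recover $Z$ at every uniform complex field that is not too near one of them, including purely imaginary fields. We also recover the zero-field derivatives of $\ln Z$ of all orders. We know of no earlier algorithm that locates the zeros to within $1/n$, on general graphs, in time $2^{o(n)}$.

These classical algorithms fall short of polynomial time. We show that quantum algorithms achieve it. The Lee–Yang property has recently been used in quantum computation for other purposes [21, 23].

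The method is as follows. We rewrite $Z$ exactly as the partition function of a monomer-dimer system whose vertex weights lie strictly inside the right half-plane. Ratios of such partition functions satisfy a recursion on a tree of paths. Earlier algorithms truncate this recursion once it has contracted enough [4, 5], which needs depth at least of order $1/\eta$. We keep the whole tree and apply Newton's method to its exponentially many equations. Any one coordinate of a Newton correction is an expectation over a random walk down the tree. It can therefore be estimated from polynomially many coordinates of the previous iterate, and $K$ iterations cost $N^{O(K)}$.

Everything then depends on making $K$ small. One would expect the second-order errors of a Newton step to add up along a branch, so that only tiny steps were safe. In suitable coordinates, however, the main error at a node is the variance of the corrections at its children, and these variances telescope along the walk. We can thus move the field from the real axis to its target in steps of constant hyperbolic length. This continues the field-stepping scheme of [14] into the complex plane.

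Several ingredients are borrowed. The passage from spins to dimers adapts constructions of Fisher [8] and Heilmann and Lieb [12], and the tree of paths is Godsil's [10]. The hyperbolic metric was applied to this recursion in [5]. Solving linear equations by random walks goes back to von Neumann and Ulam [9], and Newton's method has been used for monotone recursive systems [7]. Our convergence proof is a discrete relative of estimates for martingales of bounded mean oscillation [15, 22]. The quantum algorithm uses the linear-systems technique of [11]. The depth-independent convergence theorem, Theorem 3, and its use as an algorithm are, as far as we know, new.

Section 2 transforms the problem. Section 3 gives the algorithm for $Z$, assuming the convergence theorem, which is proved in Section 4. Section 5 treats the zeros and the derivatives of $\ln Z$. Section 6 contains the quantum algorithms and a limit on the accuracy that can be expected.

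## 2 The spins-world and the paths-world

Our basic problem is the following.

> INSTANCE: A ferromagnetic Ising system with complex fields, and numbers $\eta,\epsilon\in(0,1]$ such that $\operatorname{Re}h_i\ge\eta$ for every site $i$.
>
> OUTPUT: A complex number $\hat Z$ which, with probability at least $3/4$, satisfies $|\hat Z-Z|\le\epsilon|Z|$.

We call such an output an *$\epsilon$-approximation*. The failure probability can be reduced by repetition, taking medians of real and imaginary parts. As in [14], real arithmetic and elementary functions are exact and have unit cost.

Let $\mathbb H=\{s:\operatorname{Re}s>0\}$. A *monomer-dimer system* is a graph $G$ with edge weights $w_{uv}>0$ and vertex weights $x_u\in\mathbb H$. Its partition function is

$$Y(G)=\sum_{M}\ \prod_{\{u,v\}\in M}w_{uv}\prod_{u\text{ not covered by }M}x_u,$$

where $M$ ranges over the matchings of $G$. For $W\ge1$, the system is *$W$-bounded* if $w_{uv}\le W$, $|x_u|\le W$ and $\operatorname{Re}x_u\ge1/W$ throughout.

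**Theorem 1** *From an instance of the above problem one can construct, in polynomial time, a number $A\ne0$ and a $W$-bounded monomer-dimer system $G$ on $n+6m$ vertices, such that $Z=A\,Y(G)$ and $W=O(n^2/\eta^2)$. Every vertex weight satisfies*

$$\frac{|\operatorname{Im}x_u|}{\operatorname{Re}x_u}\le\max_i\frac{|\sin(2\operatorname{Im}h_i)|}{\operatorname{Re}h_i}.$$

The proof is at the end of the section. We first describe a second transformation.

A *fraction* is a finite rooted tree with a weight $w_v>0$ at each internal node and an input $x_v\in\mathbb H$ at each leaf. Its *values* are defined by

$$f_v=x_v\ \text{ at a leaf},\qquad f_v=\frac{w_v}{\sum_c f_c}\ \text{ at an internal node}.\tag{1}$$

Here and below, $c$ ranges over the children of $v$. All values lie in $\mathbb H$.

Given a monomer-dimer system $G$ and a vertex $u_0$, the *path fraction* is defined as follows. Its internal nodes are the self-avoiding paths $P=(u_0,\dots,u_k)$, and its root is the path $(u_0)$. The children of $P$ are its extensions by one edge, together with one leaf whose input is $x_{u_k}$. The weight $w_P$ is that of the last edge of $P$, or $1$ at the root. Write $P^-$ for $P$ without its last vertex. The following fact is classical [10, 12].

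**Lemma 2** *No induced subgraph of $G$ has zero partition function, and $f_P=w_P\,Y(G-P)/Y(G-P^-)$. In particular, the value at the root is $Y(G-u_0)/Y(G)$.*

**Proof** Let $u$ be a vertex of an induced subgraph $H$. Classifying matchings by the partner of $u$ gives

$$\frac{Y(H)}{Y(H-u)}=x_u+\sum_{v\sim u,\ v\in H}w_{uv}\frac{Y(H-u-v)}{Y(H-u)}.$$

By induction on the size of $H$, the right side is defined and lies in $\mathbb H$. Taking $H=G-P^-$ and $u=u_k$ gives (1). □

If $G$ has $r$ vertices, deleting them one at a time expresses $1/Y(G)$ as a product of $r$ root values. Each of these fractions has at most $r$ children per node and at most $r+1$ nodes on any branch. It has at most $(r+1)^{r+1}$ nodes in all.

**Proof of Theorem 1** Let site $i$ have degree $d_i$. Replace it by $d_i+1$ copies joined in a path. Reserve the first copy for the field, and attach one of the original edges to each of the others. Call the $3m$ edges of the resulting graph *links*.

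Give an original edge the parameter $\lambda=\tanh J_{ij}$, and a path edge the parameter $\lambda=1$. For spins $\sigma,\tau$ we have $e^{J\sigma\tau}=(1+\sigma\tau\tanh J)\cosh J$, while $(1+\sigma\tau)/2$ forces $\sigma=\tau$. So each link contributes $1+\lambda\sigma\tau$, up to a known factor.

Next we spread part of the field over the links. Put $b=\eta/(6n)$ and $\mu=\tanh b$, and assign a field $b$ to both ends of every link. The copies of site $i$ carry $3d_i$ link ends. This leaves a field $h_i'=h_i-3d_ib$ for the first copy, with $\operatorname{Re}h_i'\ge\frac12\operatorname{Re}h_i$.

Comparing the coefficients of $1$, $\sigma+\tau$ and $\sigma\tau$ shows that

$$(1+\lambda\sigma\tau)(1+\mu\sigma)(1+\mu\tau)=(\lambda+\mu^2)\big[(x+\sigma)(x+\tau)+w\big],$$

where

$$x=\frac{\mu(1+\lambda)}{\lambda+\mu^2},\qquad w=\frac{\lambda(1-\mu^2)^2}{(\lambda+\mu^2)^2}.\tag{2}$$

Also $e^{h'\sigma}=(\coth h'+\sigma)\sinh h'$. Hence

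$$Z=A\cdot\mathbf E\Big[\prod_{\text{links }e=\{p,q\}}\big((x_e+\sigma_p)(x_e+\sigma_q)+w_e\big)\prod_i(\coth h_i'+\sigma_i)\Big].\tag{3}$$

The expectation is over independent uniform spins on the copies, $\sigma_i$ is the spin of the first copy of $i$, and

$$A=2^n\prod_{\{i,j\}\in E}\cosh J_{ij}\ \prod_{e}\big[(\lambda_e+\mu^2)\cosh^2b\big]\ \prod_i\sinh h_i'.$$

We now define $G$. Each end of a link $e$ becomes a vertex of weight $x_e$, and the two ends are joined by an edge of weight $w_e$. The first copy of site $i$ receives a further vertex, of weight $\coth h_i'$. Each copy then owns at most three vertices, and we join these to one another by edges of weight $1$.

Expand the product over links in (3). Choosing the term $w_e$ corresponds to putting $e$ in the matching. If $U$ is the set of vertices at one copy that the chosen links leave uncovered, that copy contributes $\mathbf E\prod_{u\in U}(x_u+\sigma)$. For $|U|=0,1,2,3$ this equals

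$$1,\qquad x_1,\qquad x_1x_2+1,\qquad x_1x_2x_3+x_1+x_2+x_3,$$

which in each case is the partition function of the clique on $U$. So the expectation in (3) is $Y(G)$.

It remains to bound the weights. From (2), $\mu\le x_e\le1/\mu$ and $0<w_e\le1/(4\mu^2)$. Let $x=\coth h_i'$ and $a=\operatorname{Re}h_i'\ge b$. Then $\operatorname{Re}x\ge\tanh a\ge\mu$ and $|x|\le\coth a\le1/\mu$, so we may take $W=\mu^{-2}$. Finally,

$$\frac{|\operatorname{Im}x|}{\operatorname{Re}x}=\frac{|\sin(2\operatorname{Im}h_i)|}{\sinh2a},$$

and $\sinh 2a\ge\operatorname{Re}h_i$. □

## 3 Estimating the partition function

In this section we define a Newton step for fractions and state its convergence property. We then build the algorithm from it.

We need some geometry of the half-plane. For $s,t\in\mathbb H$ and $|z|<1$, put

$$[t,s]=\frac{t-s}{t+\bar s},\qquad s\oplus z=\frac{s+\bar sz}{1-z}=s+2(\operatorname{Re}s)\,\phi(z),\qquad\phi(z)=\frac z{1-z}.\tag{4}$$

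The map $z\mapsto s\oplus z$ takes the unit disc onto $\mathbb H$ and sends $0$ to $s$. Its inverse is $t\mapsto[t,s]$. The function $d(s,t)=|[t,s]|$ is the pseudo-hyperbolic metric on $\mathbb H$. Its closed balls of radius less than $1$ are compact, and

$$d(s\oplus a,\ s\oplus b)=\frac{|a-b|}{|1-\bar ab|}.\tag{5}$$

Fix a fraction with at most $\ell$ nodes on any branch. An *assignment* $s$ gives each node a number $s_v\in\mathbb H$, which we regard as a guess for $f_v$. At an internal node define

$$S_v=\sum_cs_c,\qquad t_v=\frac{w_v}{S_v},\qquad\omega_v=-\frac{\bar S_v}{S_v},\qquad p_c=\frac{\operatorname{Re}s_c}{\operatorname{Re}S_v}.$$

At a leaf put $t_v=x_v$. The *residual* at $v$ is $\rho_v=[t_v,s_v]$. All residuals vanish exactly when $s=f$.

The numbers $p_c$ are positive and sum to $1$. The *$s$-walk* moves from a node to its child $c$ with probability $p_c$, and stops at a leaf. For a function $a$ on the nodes, let

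$$\|a\|_s=\max_v\ \mathbf E\sum_{k}|a_{v_k}|,$$

where $v=v_0,v_1,\dots$ are the nodes of the $s$-walk from $v$, including its final leaf. The *defect* of $s$ for the inputs $x$ is

$$\Theta(s,x)=\|\rho\|_s.$$

The walk does not depend on $x$, and it visits exactly one leaf. The triangle inequality therefore gives

$$\Theta(s,x')\le\Theta(s,x)+\max_{\text{leaves }v}d(x_v,x'_v).\tag{6}$$

The *Newton correction* $z$ is the solution of the linear recursion

$$z_v=\rho_v\ \text{ at a leaf},\qquad z_v=\rho_v+\omega_v\sum_cp_cz_c\ \text{ at an internal node}.\tag{7}$$

In terms of the $s$-walk from $v$,

$$z_v=\mathbf E\sum_k\omega_{v_0}\cdots\omega_{v_{k-1}}\,\rho_{v_k}.\tag{8}$$

Since $|\omega_v|=1$, we have $|z_v|\le\Theta(s,x)$. The random sum in (8) always has modulus at most $\ell$, so $z_v$ is easy to estimate by sampling.

**Theorem 3** *There are absolute constants $C\ge1$ and $0<\theta_0\le1/(8C)$ with the following property. Suppose that $\Theta(s,x)\le\theta_0$, that $0\le\ell\delta\le\theta_0$, and that $|\hat z_v-z_v|\le\delta$ at every node. Then the assignment $s'_v=s_v\oplus\hat z_v$ satisfies*

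$$\Theta(s',x)\le C\big(\Theta(s,x)^2+\ell\delta\big).$$

The depth $\ell$ multiplies only the sampling error $\delta$. It does not appear in the quadratic term, and this is what makes large steps possible.

**Lemma 4** *If $\Theta(s,x)\le\theta_0$, then $d(s_v,f_v)\le2\Theta(s,x)$ at every node.*

Both statements are proved in Section 4. Our starting assignment comes from the monomer-dimer algorithm of Jerrum and Sinclair [13].

**Theorem 5** [13] *Consider monomer-dimer systems with all vertex weights $1$ and positive edge weights at most $W$. Their partition function can be approximated within ratio $1+\delta$, with failure probability at most $\gamma$, in time polynomial in the number of vertices, $W$, $1/\delta$ and $\log(1/\gamma)$.*

Very small edge weights cause no difficulty, since deleting an edge of weight $w$ changes the partition function by a factor of at most $1+w$. The theorem also covers $W$-bounded systems with real vertex weights. To see this, take out the factor $\prod_ux_u$ and replace $w_{uv}$ by $w_{uv}/(x_ux_v)\le W^3$.

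We can now give the algorithm for the root value of a path fraction. Let the system be $W$-bounded, with at most $r$ vertices, and set

$$\Gamma=2+\max_u\frac{|\operatorname{Im}x_u|}{\operatorname{Re}x_u},\qquad\ell=r+1,\qquad\xi=\min\Big\{\theta_0,\frac\epsilon{4r}\Big\},\qquad\delta=\frac{\xi}{8C\ell},$$

$$K_1=\Big\lceil\frac{2\ln\Gamma}{\theta_0}\Big\rceil,\qquad K=K_1+\Big\lceil\log_2\log_2\frac4\xi\Big\rceil,\qquad\gamma=\frac1{4r(K+1)(r+1)^{r+1}}.$$

**Step 1.** For each vertex $u$ put $x_u^0=\operatorname{Re}x_u$. Write $[x_u,x_u^0]=\zeta_u\tanh D_u$, with $|\zeta_u|=1$ and $D_u\ge0$. Define

$$x_u^k=x_u^0\oplus\big(\zeta_u\tanh(kD_u/K_1)\big)\quad(k\le K_1),\qquad x_u^k=x_u\quad(k>K_1).$$

These vertex weights determine inputs $x^k$ for the fraction.

**Step 2.** Define the assignment $s^0$. At a leaf it equals $x^0$. At an internal node it is a positive estimate of the value for the inputs $x^0$. This estimate is obtained from Lemma 2 and Theorem 5, within ratio $1+\delta$ and with failure probability at most $\gamma$.

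**Step 3.** For $1\le k\le K$ define $s^k$ as follows. Using the assignment $s^{k-1}$ and the inputs $x^k$, average the random sum in (8) over

$$R=\lceil4\ell^2\delta^{-2}\ln(4/\gamma)\rceil$$

independent walks from $v$. Call the average $\hat z_v$, and replace it by $0$ if its modulus exceeds $1/2$. Put $s_v^k=s_v^{k-1}\oplus\hat z_v$.

**Step 4.** Output $s^K$ at the root. Steps 2 and 3 are executed *lazily*: a number $s_v^k$ is computed, recursively, only when it is first needed, and is then stored.

**Theorem 6** *An $\epsilon$-approximation to the partition function of a $W$-bounded monomer-dimer system on $r$ vertices can be computed in randomised time $N^{O(\log\Gamma+\log\log N)}$, where $N=16+rW/\epsilon$.*

**Proof** Imagine that each pair $(k,v)$ has its own independent supply of random numbers. Then Steps 2 and 3 define $s^k$ on the whole tree, and lazy evaluation gives an output with the same distribution.

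Condition on $s^{k-1}$. Apply Hoeffding's inequality to the real and imaginary parts of the average in Step 3. That average is within $\delta$ of $z_v$, except with probability at most $4\exp(-R\delta^2/4\ell^2)\le\gamma$. By a union bound, all estimates at all levels are accurate with probability at least $1-1/(4r)$. Assume that they are.

At level $0$ the positive numbers $s_v^0$ and $t_v$ are both within ratio $1+\delta$ of the true value. Hence $|\rho_v|\le\frac12|\ln(t_v/s_v^0)|\le\delta$, and

$$\Theta(s^0,x^0)\le\ell\delta\le\theta_0/2.$$

Let $g=|\operatorname{Im}x_u|/\operatorname{Re}x_u$. Then $\tanh D_u=g/\sqrt{4+g^2}$, so $D_u=\operatorname{arsinh}(g/2)\le\ln\Gamma$. By (5),

$$d(x_u^{k-1},x_u^k)\le\tanh(D_u/K_1)\le\theta_0/2.$$

Suppose inductively that $\Theta(s^{k-1},x^{k-1})\le\theta_0/2$. Then $\Theta(s^{k-1},x^k)\le\theta_0$ by (6). In particular, no average is replaced by $0$ in Step 3. Theorem 3 gives

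$$\Theta(s^k,x^k)\le C\,\Theta(s^{k-1},x^k)^2+\xi/8\le\theta_0/2,$$

which continues the induction.

After level $K_1$ the inputs no longer change. A def $\theta$ is then followed by one of at most $\max\{2C\theta^2,\xi/4\}$, and initially $2C\theta\le1/8$. After $j$ further levels the defect is thus at most $\max\{2^{-2^j},\xi/4\}$. So $\Theta(s^K,x)\le\xi/4$.

By Lemma 4, the output $s$ and the root value $f$ satisfy $d(s,f)\le\xi/2$. By (4), $|f/s-1|\le2\xi$.

Apply the algorithm to the $r$ fractions whose root values multiply to $1/Y(G)$, and return the reciprocal of the product. With probability at least $3/4$, the relative error is at most $(1+2\xi)^r-1\le\epsilon$.

For the running time, a number $s_v^k$ requires at most $R\ell(r+1)+1$ numbers from level $k-1$, and polynomial additional work. A number at level $0$ costs polynomial time. Since $\Gamma\le2+W^2$, both $K$ and $\ln(1/\gamma)$ are polynomially bounded in $N$, and hence so is $R$. The total time is $N^{O(K)}$, and $K=O(\log\Gamma+\log\log N)$. □

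Combining Theorems 1 and 6 gives our main result on the partition function.

**Theorem 7** *Let a ferromagnetic Ising system on $n$ sites have complex fields with $\operatorname{Re}h_i\ge\eta$, where $0<\eta\le1$. An $\epsilon$-approximation to $Z$ can be computed in randomised time $N^{O(\log\Gamma+\log\log N)}$, where*

$$N=16+\frac n{\eta\epsilon},\qquad\Gamma=2+\max_i\frac{|\sin(2\operatorname{Im}h_i)|}{\operatorname{Re}h_i}\le2+\frac1\eta.$$

*In particular, the time is always $N^{O(\log N)}$.*

**Remarks** (i) Suppose the fields lie in a fixed sector $|\operatorname{Im}h|\le c\operatorname{Re}h$. Then $\Gamma$ is bounded, however small $\eta$ may be, and the time is $N^{O(\log\log N)}$.

(ii) The case in which all $\operatorname{Re}h_i\le-\eta$ follows by reversing the spins.

## 4 An analysis of the Newton process

The proof of Theorem 3 has three parts. First we show that the local variances of the correction have a small expected sum along the walk. Next we bound the new residuals by these variances. Finally we allow for the fact that the new defect is measured along a different walk.

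We begin with the effect of the basic operations in the coordinates (4). Throughout the section, the constants in $O(\cdot)$ are absolute.

**Lemma 8** *Let $s,s_c\in\mathbb H$ and $w>0$.*

(i) *For $|z|<1$, we have $w/(s\oplus z)=(w/s)\oplus(-\bar sz/s)$.*

(ii) *Let $S=\sum_cs_c$ and $p_c=\operatorname{Re}s_c/\operatorname{Re}S$, and suppose $|z_c|\le1/10$ for all $c$. Put $y=\sum_cp_cz_c$ and $q=\sum_cp_c|z_c-y|^2$. Then $\sum_c(s_c\oplus z_c)=S\oplus y'$, where $|y'|\le\max_c|z_c|$ and $y'=y+O(q)$.*

(iii) *For $|a|,|b|\le1/10$, we have $(s\oplus a)\oplus b=s\oplus\big(a+b+O(|a||b|)\big)$.*

**Proof** In (i), both sides equal $w(1-z)/(s+\bar sz)$.

For (ii), formula (4) shows that $\phi(y')=\sum_cp_c\phi(z_c)$. The image under $\phi$ of a disc about $0$ of radius less than $1$ is again a disc, hence convex. This gives the bound on $|y'|$. Now expand $\phi$ about $y$. The linear terms cancel, leaving $\phi(y')=\phi(y)+O(q)$. The inverse map $\phi^{-1}(u)=u/(1+u)$ is Lipschitz on $|u|\le1/2$, so $y'=y+O(q)$.

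For (iii), formula (4) gives

$$\operatorname{Re}(s\oplus a)=(\operatorname{Re}s)\big(1+2\operatorname{Re}\phi(a)\big).\tag{9}$$

So the left side is $s\oplus z$, where

$$\phi(z)=\phi(a)+\phi(b)+2\phi(b)\operatorname{Re}\phi(a)=\phi(a+b)+O(|a||b|).$$

Apply $\phi^{-1}$ as before. □

**Proof of Theorem 3** We take $\theta_0\le1/100$, and will reduce it further by an absolute amount. Write $\theta=\Theta(s,x)$ and $\tau=\theta+\delta$. Then $|\hat z_v|\le\tau\le1/50$ at every node. Define

$$y_v=\sum_cp_c\hat z_c,\qquad q_v=\sum_cp_c|\hat z_c-y_v|^2.$$

At a leaf both sums are empty, and we set $\omega_v=1$. By (7), at every node,

$$|\hat z_v-\rho_v-\omega_vy_v|\le2\delta.\tag{10}$$

*The variances.* Since $|\omega_v|=1$ and $|y_v|\le\tau$, inequality (10) gives

$$|\hat z_v|^2-|y_v|^2\le2\tau(|\rho_v|+2\delta).$$

Therefore

$$q_v=\sum_cp_c|\hat z_c|^2-|y_v|^2\le\Big(\sum_cp_c|\hat z_c|^2-|\hat z_v|^2\Big)+2\tau(|\rho_v|+2\delta).$$

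Sum this along the $s$-walk from any node $v_0$ and take expectations. The bracketed terms telescope to $-|\hat z_{v_0}|^2\le0$. Hence

$$\|q\|_s\le2\tau(\theta+2\ell\delta)\le4(\theta+\ell\delta)^2.\tag{11}$$

*The new residuals.* We use primes for quantities belonging to $s'$. At an internal node, Lemma 8(ii) gives $S'_v=S_v\oplus y'$, with $|y'|\le\tau$ and $y'=y_v+O(q_v)$. Recall that $t_v=s_v\oplus\rho_v$. Parts (i) and (iii) of the lemma give

$$t'_v=t_v\oplus(\omega_vy')=s_v\oplus\big(\rho_v+\omega_vy_v+O(q_v+\tau|\rho_v|)\big).$$

We compare this with $s'_v=s_v\oplus\hat z_v$, using (5) and (10), and obtain

$$|\rho'_v|=O(q_v+\tau|\rho_v|+\delta).$$

The same bound holds at a leaf, where $t'_v=s_v\oplus\rho_v$. With (11), it follows that

$$\|\rho'\|_s=O(\theta^2+\ell\delta).\tag{12}$$

*The new walk.* It remains to replace $\|\cdot\|_s$ by $\|\cdot\|_{s'}$ in (12). Let $\psi(z)=1+2\operatorname{Re}\phi(z)$. By (9), the new transition probabilities are $p'_c=p_c(1+\beta_c)$, where

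$$1+\beta_c=\frac{\psi(\hat z_c)}{\sum_{c'}p_{c'}\psi(\hat z_{c'})}.$$

On $|z|\le1/50$ the function $\psi$ is Lipschitz and lies between $0.9$ and $1.1$. So

$$|\beta_c|\le\tfrac12,\qquad\sum_cp_c\beta_c=0,\qquad\sum_cp_c\beta_c^2=O(q_v).$$

For $|\beta|\le1/2$ we have $\ln(1+\beta)\ge\beta-\beta^2$. Thus the relative entropy of one step satisfies

$$\sum_cp_c\ln(p_c/p'_c)\le\sum_cp_c\beta_c^2=O(q_v).$$

Start both walks at the same node. By the chain rule, the relative entropy of the whole $s$-walk with respect to the whole $s'$-walk is $O(\|q\|_s)$. By (11) this is at most $1/8$, provided $\theta_0$ is small enough. Pinsker's inequality shows that the two walks are within variation distance $1/4$, whatever the starting node.

Let $L=\|\rho'\|_s$. Then $|\rho'_v|\le L$ at every node, and we may assume $L>0$. By Markov's inequality, the sum of $|\rho'|$ along the $s$-walk exceeds $4L$ with probability at most $1/4$. Along the $s'$-walk, it therefore does so with probability at most $1/2$.

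Follow the $s'$-walk until the running sum first exceeds $4L$, or the walk ends. The sum collected up to this point is at most $5L$. With probability at most $1/2$ anything remains, and what remains is an $s'$-walk from a child of the current node. Consequently

$$\|\rho'\|_{s'}\le5L+\tfrac12\|\rho'\|_{s'}.$$

The tree is finite, so $\Theta(s',x)=\|\rho'\|_{s'}\le10L$. Together with (12), this proves the stated inequality for an absolute constant $C\ge1$. Finally, reduce $\theta_0$ so that $\theta_0\le1/(8C)$. □

**Proof of Lemma 4** Let $\theta=\Theta(s,x)$, and apply Theorem 3 repeatedly with $\delta=0$. After $k$ steps the defect is at most $8^{-k}\theta$, and the next step moves each coordinate by at most this distance. The assignments therefore converge, and each coordinate of the limit is within distance $8\theta/7$ of its starting point. By continuity the limit has zero residual at every node, so it equals $f$. □

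## 5 The Lee–Yang zeros and the derivatives of ln Z

Now let the field $h$ be uniform. Then $e^{-nh}Z(h)$ is a polynomial of degree $n$ in $e^{-2h}$ with positive coefficients. By the Lee–Yang theorem its roots have modulus $1$. Thus

$$Z(h)=\exp\Big(nh+\sum_{\{i,j\}\in E}J_{ij}\Big)\prod_{j=1}^n\big(1-e^{-2h+\mathrm i\alpha_j}\big),\tag{13}$$

where $0<\alpha_1\le\dots\le\alpha_n<2\pi$ and $\alpha_{n+1-j}=2\pi-\alpha_j$.

**Theorem 9** *There is a randomised algorithm which, given a ferromagnetic Ising system on $n$ sites and $\epsilon\in(0,1]$, outputs numbers $\hat\alpha_1,\dots,\hat\alpha_n$. With probability at least $3/4$, they satisfy $|\hat\alpha_j-\alpha_j|\le\epsilon$ for every $j$. The running time is $N^{O(\log N)}$, where $N=16+n/\epsilon$.*

**Proof** Put $\kappa=\epsilon/2$ and $\eta=\kappa/(16n)$. By (13), the magnetic moment is

$$\mathcal M(h)=\frac{Z'(h)}{Z(h)}=\sum_j\coth(h-\mathrm i\alpha_j/2).$$

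On the line $h=\eta+\mathrm it/2$, its real part is

$$\sum_jQ(t-\alpha_j),\qquad\text{where}\quad Q(t)=\frac{\sinh2\eta}{\cosh2\eta-\cos t}.$$

The function $Q/2\pi$ is the Poisson kernel, a probability density on the circle. Since $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$, its mass outside $[-\kappa,\kappa]$ is at most

$$\frac{\pi\sinh2\eta}{2\kappa}\le\frac{4\eta}\kappa=\frac1{4n}.$$

Let $\nu(a)$ be the number of angles $\alpha_j$ whose distance from $0$ on the circle is at most $a$. For $0\le a\le\pi$ define

$$F(a)=\frac1{2\pi}\int_{-a}^a\operatorname{Re}\mathcal M(\eta+\mathrm it/2)\,dt.$$

Then $F(0)=0$ and $F(\pi)=n$, and the bound on the mass gives

$$\nu(a-\kappa)-\tfrac14\le F(a)\le\nu(a+\kappa)+\tfrac14.\tag{14}$$

For $\operatorname{Re}h\ge\eta$ we have $|\mathcal M'(h)|\le n/\eta^2$. Hence, for real $b>0$, the quotient

$$\frac{\ln|Z(h+b)|-\ln|Z(h)|}b$$

differs from $\operatorname{Re}\mathcal M(h)$ by at most $bn/\eta^2$. The same derivative bound controls the error of a Riemann sum for $F$.

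Choose a grid in $[0,\pi]$ that contains both ends and has spacing at most $\kappa$. With polynomially many calls to Theorem 7, each at inverse-polynomial accuracy, we obtain estimates $\hat F$ within $1/8$ of $F$ at all grid points. Repetition makes the overall failure probability at most $1/4$.

For $j\le n/2$, let $\hat\alpha_j$ be the first grid point at which $\hat F\ge2j-\frac12$. By the symmetry of the angles, $\nu(a)\ge2j$ holds exactly when $a\ge\alpha_j$.

Applying (14) at $\hat\alpha_j$ gives $\nu(\hat\alpha_j+\kappa)>2j-1$. So $\alpha_j\le\hat\alpha_j+\kappa$. Applying it at the preceding grid point gives $\nu(\hat\alpha_j-2\kappa)<2j$. So $\alpha_j>\hat\alpha_j-2\kappa$.

The angles with larger index follow by symmetry. If $n$ is odd, the middle angle is $\pi$. □

Once the zeros are known, the sign of $\operatorname{Re}h$ no longer matters.

**Corollary 10** *Consider a ferromagnetic Ising system on $n$ sites in a uniform field.*

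(i) *If $h\in\mathbb C$ is at distance at least $\eta\in(0,1]$ from every zero of $Z$, then $Z(h)$ can be $\epsilon$-approximated in randomised time quasi-polynomial in $n/(\eta\epsilon)$. Purely imaginary $h$ is allowed.*

(ii) *For every even $k\ge2$, the $k$th derivative of $\ln Z$ at $h=0$ can be $\epsilon$-approximated in randomised time quasi-polynomial in $nk/\epsilon$. The odd derivatives vanish.*

**Proof** In (i), every factor of the product in (13) has modulus at least $c\eta\max\{1,|e^{-2h}|\}$, for an absolute constant $c>0$. It therefore suffices to know the angles to within a small constant multiple of $\epsilon\eta/n$.

For (ii), the partial-fraction expansion of $\coth$ gives

$$(\ln Z)^{(k)}(0)=(-1)^{k/2-1}(k-1)!\sum_{j=1}^n\sum_{l\in\mathbb Z}(\alpha_j/2+\pi l)^{-k}.$$

All terms of the double sum are positive. Also $Z(\mathrm ib)/Z(0)$ is the zero-field expectation of $\cos(b\sum_i\sigma_i)$, which is positive for $|b|<\pi/(2n)$. Hence $|\alpha_j/2+\pi l|\ge\pi/(2n)$ for all $j$ and $l$.

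If the angles are known to within a small constant multiple of $\epsilon/(nk)$, each term is therefore known to within relative error $\epsilon/2$. Truncating at $|l|=O(1/\epsilon)$ introduces a sufficiently small further error. □

**Remark** Theorem 6 gives the same result for the matching polynomial of an unweighted graph on $r$ vertices. With all vertex weights equal to $x$, we have $Y=\prod_j(x-\mathrm it_j)$, where the $t_j$ are the roots of that polynomial. They are real and lie in $[-r,r]$ [12]. The real part of $Y'/Y$ at $x=\eta+\mathrm it$ is $\sum_j\eta/(\eta^2+(t-t_j)^2)$. The proof of Theorem 9, with this kernel in place of $Q$, locates every root to within $\epsilon$ in time quasi-polynomial in $r/\epsilon$.

## 6 Quantum algorithms and limits on accuracy

The path fraction is also an entry of the inverse of a sparse, well-conditioned matrix. This leads to polynomial-time quantum algorithms.

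We use one standard fact, which combines sparse Hamiltonian simulation [1] with phase estimation [16]. Let $H$ be a Hermitian matrix on $k$ qubits with at most $D$ non-zero entries per row, whose positions and values are computable in polynomial time. Let $\chi$ be an efficiently preparable unit vector. Then a quantum computer can sample an eigenvalue of $H$ from the spectral distribution of $\chi$, with error at most $\delta$ except with probability $\delta$. The time needed is polynomial in $k$, $D$, $\|H\|$ and $1/\delta$.

**Theorem 11** *Under the hypotheses of Theorem 7, a quantum algorithm computes an $\epsilon$-approximation to $Z$ in time polynomial in $n$, $1/\eta$ and $1/\epsilon$. The problems of Theorem 9 and Corollary 10 can likewise be solved in quantum polynomial time.*

**Proof** By Theorem 1 and Lemma 2, it suffices to estimate the root value $f$ of the path fraction of a $W$-bounded system on $r$ vertices. We need relative error $\epsilon/(4r)$.

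Define a matrix $L$ indexed by the internal nodes of the fraction. For a path $P$ ending at $u$, put $L_{PP}=x_u$. If $P'$ extends $P$ by one edge, put

$$L_{PP'}=L_{P'P}=\mathrm i\sqrt{w_{P'}}.$$

All other entries are zero. We encode paths as strings of $O(r\log r)$ bits, and give unused strings the diagonal entry $1$.

The Hermitian part of $L$ is diagonal with entries at least $1/W$, so $\|L^{-1}\|\le W$. Moreover $\|L\|\le(r+1)W$. Eliminating nodes from the bottom of the tree upwards, by Schur complements, reproduces (1). Hence $f=(L^{-1})_{oo}$, where $o$ is the root. Every internal value has modulus at most $W^2$, so $|f|\ge1/(W+rW^2)$. An inverse-polynomial additive error is therefore sufficient. In particular, the entries of $L$ may be rounded to logarithmically many bits.

Let $e_o$ be the basis vector of the root. For $a\in\{1,\mathrm i\}$ put

$$H=\begin{pmatrix}0&L\\L^*&0\end{pmatrix},\qquad\chi_a=\frac1{\sqrt2}\begin{pmatrix}e_o\\a\,e_o\end{pmatrix}.$$

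Then $\langle\chi_a,H^{-1}\chi_a\rangle=\operatorname{Re}(\bar af)$, and every eigenvalue of $H$ has modulus at least $1/W$.

Sample eigenvalues as above, moving any sample in $(-1/W,1/W)$ to the nearer endpoint, and average their reciprocals. Each reciprocal has modulus at most $W$, and its bias is $O(W^2\delta)$. Polynomially many samples thus give the real and imaginary parts of $f$ to the required accuracy.

The reductions in Section 5 take polynomial time, and the remaining claims follow. □

Our last result shows that inverse-polynomial accuracy cannot be improved to exponential accuracy, unless #P-complete problems are correspondingly easy.

**Theorem 12** *Given a ferromagnetic Ising system and an integer $k$ in unary, it is #P-hard to compute the angles $\alpha_j$ to within $2^{-k}$.*

**Proof** By [14, Theorem 15], it is #P-hard to compute $Z(0)$ when every interaction equals $\beta\ln2$, for a positive integer $\beta$ given in unary. In this case $Z(0)$ is an integer multiple of $2^{-\beta m}$. By (13), it equals $2^{\beta m}\prod_j(1-e^{\mathrm i\alpha_j})$. Errors of $2^{-k}$ in the angles change this expression by at most $n2^{n+\beta m-k}$. A polynomially bounded $k$ therefore determines $Z(0)$ exactly. □

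At inverse-polynomial accuracy, by contrast, Theorem 9 rules out NP-hardness unless NP has randomised quasi-polynomial-time algorithms. Whether the zeros can be located in classical polynomial time is left open. A proof may have to use more about the path fraction than its being a tree, since super-polynomial classical query lower bounds are known for related tree-evaluation problems [24].

## References

[1] Aharonov, D. and Ta-Shma, A., Adiabatic quantum state generation and statistical zero knowledge, *Proceedings of the 35th ACM Symposium on Theory of Computing*, 2003, pp. 20–29.

[2] Anari, N., Oveis Gharan, S., Saberi, A. and Srivastava, N., Approximating the largest root and applications to interlacing families, *Proceedings of the 29th ACM–SIAM Symposium on Discrete Algorithms*, 2018.

[3] Barvinok, A., *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[4] Bayati, M., Gamarnik, D., Katz, D., Nair, C. and Tetali, P., Simple deterministic approximation algorithms for counting matchings, *Proceedings of the 39th ACM Symposium on Theory of Computing*, 2007, pp. 122–127.

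[5] Bezáková, I., Galanis, A., Goldberg, L. A. and Štefankovič, D., The complexity of approximating the matching polynomial in the complex plane, *ACM Transactions on Computation Theory* **13** (2021).

[6] Buys, P., Galanis, A., Patel, V. and Regts, G., Lee–Yang zeros and the complexity of the ferromagnetic Ising model on bounded-degree graphs, *Forum of Mathematics, Sigma* **10** (2022); arXiv:2006.14828.

[7] Esparza, J., Kiefer, S. and Luttenberger, M., Newtonian program analysis, *Journal of the ACM* **57** (2010).

[8] Fisher, M. E., On the dimer solution of planar Ising models, *Journal of Mathematical Physics* **7** (1966), pp. 1776–1781.

[9] Forsythe, G. E. and Leibler, R. A., Matrix inversion by a Monte Carlo method, *Mathematical Tables and Other Aids to Computation* **4** (1950), pp. 127–129.

[10] Godsil, C. D., Matchings and walks in graphs, *Journal of Graph Theory* **5** (1981), pp. 285–297.

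[11] Harrow, A. W., Hassidim, A. and Lloyd, S., Quantum algorithm for linear systems of equations, *Physical Review Letters* **103** (2009), 150502.

[12] Heilmann, O. J. and Lieb, E. H., Theory of monomer-dimer systems, *Communications in Mathematical Physics* **25** (1972), pp. 190–232.

[13] Jerrum, M. and Sinclair, A., Approximating the permanent, *SIAM Journal on Computing* **18** (1989), pp. 1149–1178.

[14] Jerrum, M. and Sinclair, A., Polynomial-time approximation algorithms for the Ising model, *SIAM Journal on Computing* **22** (1993), pp. 1087–1116.

[15] Kazamaki, N., *Continuous Exponential Martingales and BMO*, Lecture Notes in Mathematics 1579, Springer, 1994.

[16] Kitaev, A. Yu., Quantum measurements and the Abelian stabilizer problem, arXiv:quant-ph/9511026, 1995.

[17] Lee, T. D. and Yang, C. N., Statistical theory of equations of state and phase transitions II: Lattice gas and Ising model, *Physical Review* **87** (1952), pp. 410–419.

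[18] Li, Z. and Yang, M., Deterministic approximation of the total variation distance between spin systems, arXiv:2610.11812, 2026.

[19] Liu, J., Sinclair, A. and Srivastava, P., The Ising partition function: zeros and deterministic approximation, *Journal of Statistical Physics* **174** (2019), pp. 287–315.

[20] Patel, V. and Regts, G., Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials, *SIAM Journal on Computing* **46** (2017), pp. 1893–1919.

[21] Rayudu, C. and Takahashi, J., Spectral gap of Lee-Yang Hamiltonians, arXiv:2607.10765, 2026.

[22] Tevzadze, R., Solvability of backward stochastic differential equations with quadratic growth, *Stochastic Processes and their Applications* **118** (2008), pp. 503–515.

[23] Wong, B., Bravyi, S., Gosset, D. and Liu, Y., Lee-Yang tensors and Hamiltonian complexity, arXiv:2602.03605, 2026.

[24] Zhan, B., Kimmel, S. and Hassidim, A., Super-polynomial quantum speed-ups for Boolean evaluation trees with hidden structure, *Proceedings of the 3rd Innovations in Theoretical Computer Science Conference*, 2012, pp. 249–265.
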